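\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\w}{\mathbf{w}}

\begin{document}

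\begin{center}
{\bf\LARGE The Optimal Scaling Condition for Online Independent\\[4pt] Component Analysis with Non-Identical Kurtosis}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Online independent component analysis (ICA) estimates a source direction from a data stream while storing little more than one vector. We ask how many observations this takes in dimension $d$ when the sources have different kurtoses. Suppose that the excess kurtoses have size $\kappa$ and are spread evenly over an interval of length $\Delta\kappa$, where $d^{-1/2}\le\Delta\le1$. We add one term to the online tensorial ICA update and show that, from a uniform initialization, it attains error $\tilde O(\kappa^{-1}\sqrt{d/T})$ once the sample size satisfies $T=\tilde\Omega(d^{9/4}\Delta^{-3/2}\kappa^{-2})$. We then prove that, for polynomially small $\kappa$, every one-pass algorithm with $\tilde O(d)$ bits of memory needs this many observations, whatever its running time. For generic kurtoses the optimal exponent is therefore $9/4$. It lies strictly between the exponent $2$ of efficient batch methods and the exponent $3$ associated with plain stochastic gradient descent.
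\end{abstract}

\paragraph{Keywords:}
Independent component analysis, stochastic approximation, non-identical kurtosis, memory--sample lower bound, transport inequality

\section{Introduction}\label{sec:intro}

In independent component analysis (ICA) one observes independent copies of a whitened vector $X=AZ\in\RR^d$. The mixing matrix $A=(a_1,\dots,a_d)$ is orthogonal, the entries of $Z$ are independent and non-Gaussian, and the task is to estimate a column of $A$ \citep{comon}. The main attraction of an online algorithm is that it can do so with $O(d)$ memory. The standard example is \emph{online tensorial ICA},
\begin{equation}\label{eq:plain}
u^{(t)}=\Pi_1\left\{u^{(t-1)}+\varsigma\eta\,\big(u^{(t-1)\top}X^{(t)}\big)^3X^{(t)}\right\},
\end{equation}
where $\Pi_1$ normalizes a vector, $\eta$ is a stepsize and $\varsigma$ is the sign of the excess kurtosis. Li and Jordan \citep{lijordan} analyzed \eqref{eq:plain} for sources of identical kurtosis. They proved an error bound of $\tilde O(\sqrt{d/T})$ after $T$ observations, under the scaling condition $T=\tilde\Omega(d^4)$. They asked whether this condition can be improved or shown to be optimal, and what happens when the kurtoses are not identical.

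There are two natural guesses for the right exponent. With a single non-Gaussian direction, plain stochastic gradient descent needs about $d^3$ observations \citep{basalyga,bagj,ricci}. Polynomial-time batch estimators, which use at least quadratic memory, succeed with about $d^2$ \citep{auddy}. We show that for generic kurtoses neither guess is correct.

Our algorithm adds one scalar to \eqref{eq:plain}. Writing $y=u^{(t-1)\top}X^{(t)}$, it performs
\begin{equation}\label{eq:update}
u^{(t)}=\Pi_1\left\{u^{(t-1)}+\varsigma\left(\eta\,y^3+\xi\,\frac{\|X^{(t)}\|^2-d}{\sqrt d}\,y\right)X^{(t)}\right\}.
\end{equation}
The new term is Oja's rule \citep{oja} for the matrix of Cardoso's fourth-order blind identification (FOBI) \citep{cardoso}. Up to a multiple of the identity, that matrix has the columns of $A$ as eigenvectors and the kurtoses as eigenvalues.

\paragraph{Overview of the Main Result and Contributions}
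We determine the scaling condition up to logarithmic factors, as a function of the spread of the kurtoses.

\begin{theorem}[Informal version of Theorems \ref{theo:upper} and \ref{theo:lower}]\label{theo:informal}
Let the absolute excess kurtoses be spread evenly over $[\kappa,(1+\Delta)\kappa]$ with $d^{-1/2}\le\Delta\le1$, and put
$$
T^*=\frac{d^{9/4}}{\Delta^{3/2}\kappa^2}.
$$
For light-tailed sources and $T=\tilde\Omega(T^*)$, the uniformly initialized iteration \eqref{eq:update} estimates a column of $A$ with error $\tilde O(\kappa^{-1}\sqrt{d/T})$. Conversely, let $\kappa\le d^{-8}$. There are light-tailed sources with these kurtoses for which every one-pass algorithm with $\tilde O(d)$ bits of memory needs $\tilde\Omega(T^*)$ observations to reach constant correlation with any column.
\end{theorem}

A heuristic count explains the exponent. Take $\kappa=\Delta=1$. With $d^3/k$ observations, the linear term concentrates the iterate on the $k$ sources of largest kurtosis. The cubic term then selects one of them with $k^3$ observations, provided that the linear term stays on and damps the noise in the other directions. Either term alone costs $d^3$, while the two costs balance at $k=d^{3/4}$. Our contributions are as follows.
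\begin{enumerate}[label=(\roman*)]
\item We prove the guarantee suggested by this count, for all values of $\kappa$ [Theorem \ref{theo:upper}]. To our knowledge, it is the first guarantee below $d^3$ observations in nearly linear memory for ICA with $d$ sources of comparable kurtosis.
\item We prove a matching lower bound for all one-pass algorithms when $\kappa$ is polynomially small [Theorem \ref{theo:lower}]. In the analogous regime, the memory lower bound of Dudeja and Hsu \citep{dudeja} for one non-Gaussian direction has exponent $2$.
\item We give a method for memory lower bounds when the hidden directions form an orthonormal basis. One cannot isolate a column by revealing the others, because they determine it. We instead transport the posterior of $A$ to Haar measure through a nested family of rotation groups, ordered by kurtosis [Lemma \ref{lemm:key}].
\end{enumerate}

\paragraph{Organization}
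The algorithm and its error bound are in \S\ref{sec:upper}, and the lower bound is in \S\ref{sec:lower}. We discuss further literature in \S\ref{sec:related} and conclude in \S\ref{sec:summary}. The Appendix contains all proofs.

\begin{algorithm}[tb]
\caption{Online Tensorial ICA with a Kurtosis Filter}\label{algo}
\begin{algorithmic}
\STATE Set $n=T/3$, $k=d^{3/4}\Delta^{-1/2}$, $L=4\log(dT/\epsilon)$ and $\xi_0=k/(\kappa n)$
\STATE Draw $u^{(0)}$ uniformly from the unit sphere
\STATE \textbf{Phase I:} run \eqref{eq:update} for $n$ steps with $\eta=0$ and $\xi=\xi_0$
\STATE \textbf{Phase II:} run \eqref{eq:update} for $n$ steps with $\eta=C_0(L/\epsilon)^3\xi_0$ and $\xi=\xi_0$
\STATE \textbf{Phase III:} run \eqref{eq:update} for $n$ steps with $\eta=8L/(\kappa n)$ and $\xi=0$
\end{algorithmic}
\end{algorithm}

\section{Estimating a Single Component: Upper Bound}\label{sec:upper}

We use the model of \citep{lijordan}, without the requirement that the fourth moments agree.

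\begin{assumption}[Data vector distribution]\label{assu:data}
The observations are independent copies of $X=AZ$, where $A$ is orthogonal and
\begin{enumerate}[label=(\roman*)]
\item the $Z_i$ are independent, with mean $0$, variance $1$ and $\EE e^{\lambda Z_i}\le e^{B^2\lambda^2/2}$ for all $\lambda\in\RR$;
\item $\EE Z_i^4-3=\varsigma\kappa_i$, where $\varsigma\in\{-1,1\}$ and $2\kappa\ge\kappa_1\ge\dots\ge\kappa_d\ge\kappa>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Kurtosis profile]\label{assu:profile}
Let $\Delta\in[d^{-1/2},1]$ and $k=d^{3/4}\Delta^{-1/2}\in[d^{3/4},d]$. For a constant $M\ge1$ and all $i,j\in[d]$,
$$
\textnormal{(a)}\quad\kappa_1-\kappa_j\ge\frac{\kappa\Delta}{M}\cdot\frac{j-1-k}{d},
\qquad\qquad
\textnormal{(b)}\quad|\kappa_i-\kappa_j|\le M\kappa\Delta\cdot\frac{|i-j|+k}{d}.
$$
\end{assumption}

The upper bound uses only (a), and the lower bound uses only (b). Neither requires a gap between neighboring kurtoses. Both hold for equally spaced values in $[\kappa,(1+\Delta)\kappa]$. By the Dvoretzky--Kiefer--Wolfowitz inequality, both also hold with probability $1-e^{-\Omega(\sqrt d)}$ for independent draws from a density comparable to the uniform density on that interval. The \emph{generic} case is $\Delta\asymp1$. Identical kurtoses satisfy the assumption with $\Delta=d^{-1/2}$ and $k=d$.

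\begin{theorem}[Finite-Sample Error Bound]\label{theo:upper}
Let $d\ge2$, and let Assumptions \ref{assu:data} and \ref{assu:profile}(a) hold. There are constants $C_0,C^*,C$, depending only on $B$ and $M$, with the following property. Let $\epsilon\in(0,1/5]$, and let $T$ be a multiple of $3$ that satisfies the scaling condition
\begin{equation}\label{eq:scaling}
T\ge C^*\left(\frac L\epsilon\right)^{15}\frac{d^{9/4}}{\Delta^{3/2}\kappa^2},\qquad L=4\log(dT/\epsilon).
\end{equation}
Then, with probability at least $1-5\epsilon$, the output of Algorithm \ref{algo} satisfies
$$
\left|\tan\angle\big(u^{(T)},a_\cI\big)\right|\le\frac{CL^{7/2}}{\kappa}\sqrt{\frac dT}
$$
for some $\cI\in[d]$. This remains true if each iterate is rounded to $CL$ bits per coordinate.
\end{theorem}

Condition (a) is vacuous when $k=d$. Hence $\tilde O(d^3/\kappa^2)$ observations suffice for every profile, including the identical one. We have not optimized the powers of $L$ and $1/\epsilon$.

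\subsection{Key Lemmas in the Upper Bound Analysis}

Following \citep{lijordan}, we rotate the iterate to $v^{(t)}=A^\top u^{(t)}$ and study ratios of its coordinates. Consider one phase, with times relabeled as $0,\dots,n$, and a reference index $*$ that is determined at the start of the phase. For $j\ne*$ define
\begin{equation}\label{eq:beta}
U_j^{(t)}=\frac{v_j^{(t)}}{v_*^{(t)}},\qquad
\beta_j^{(t)}=\eta\left(\kappa_*\big(v_*^{(t)}\big)^2-\kappa_j\big(v_j^{(t)}\big)^2\right)+\frac{\xi}{\sqrt d}(\kappa_*-\kappa_j).
\end{equation}
The next lemma gives each coordinate its own contraction rate $\rho_j$. This is what allows us to charge the noise to about $k$ coordinates instead of $d$.

\begin{lemma}\label{lemm:ratio}
Let Assumption \ref{assu:data} hold. Fix $K\ge1$, $V_0,\dots,V_n\ge1$ and $\rho_j\in[0,1/2]$, with $(\eta+\xi)^2L^4\sum_{t<n}V_t\le c$ for a small constant $c>0$. Let $\cT$ be the first time $t\ge0$ at which one of the conditions
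\begin{equation}\label{eq:conditions}
\big(v_*^{(t)}\big)^{-2}\le V_t,\qquad|U_j^{(t)}|\le K,\qquad\beta_j^{(t)}\ge\rho_j\qquad(j\ne*)
\end{equation}
fails. With conditional probability at least $1-\epsilon/3$ given the past, for all $t\le n\wedge\cT$ and $j\ne*$,
$$
\bigg|U_j^{(t)}-U_j^{(0)}\prod_{r<t}\big(1-\beta_j^{(r)}\big)\bigg|\le E_j(t)\equiv CKL^3(\eta+\xi)\bigg(\sum_{r<t}V_r(1-\rho_j)^{2(t-1-r)}\bigg)^{1/2}.
$$
\end{lemma}

The leading coordinate at the end of Phase I must be separated from the others. For this we use a weighted version of the spacing estimate in \citep{lijordan}.

\begin{lemma}\label{lemm:gap}
Let $g_1,\dots,g_d$ be independent standard normal variables, let $\lambda_j>0$, and let $\gamma\in(0,1/4]$. With probability at least $e^{-2\gamma L}\,\PP(\max_jg_j^2\le L)$, some index $i$ satisfies $(1-\gamma)\lambda_i|g_i|>\max_{j\ne i}\lambda_j|g_j|$.
\end{lemma}

\section{Estimating a Single Component: Lower Bound}\label{sec:lower}

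A \emph{one-pass algorithm with $s$ bits of memory} has a state in $\{0,1\}^s$. At each step the new state is an arbitrary measurable function of the time, the old state, the current observation and a random seed. The output is a unit vector $\hat u$ determined by the last state and the seed. The algorithm may know the source distributions.

Let $\varphi$ be the standard normal density and let $H_4(z)=z^4-6z^2+3$. Our hard instance gives $Z_i$ the density
\begin{equation}\label{eq:hard}
\left(1+\frac{\kappa_i}{24}H_4(z)\right)\varphi(z).
\end{equation}
For $0<\kappa_i\le2$ this is positive, has excess kurtosis $\kappa_i$, and has moment generating function $e^{\lambda^2/2}(1+\kappa_i\lambda^4/24)$. Thus Assumption \ref{assu:data} holds with $B^2=2$ and $\varsigma=1$.

\begin{theorem}[Lower Bound for One-Pass Algorithms]\label{theo:lower}
There are constants $c,C,d_0>0$, depending only on $M$, with the following property. Let $d\ge d_0$ and $\kappa\le d^{-8}$, and let $\kappa_i\in[\kappa,2\kappa]$ satisfy Assumption \ref{assu:profile}(b). Let the sources have the densities \eqref{eq:hard}, and let $A$ be Haar distributed on $\SO(d)$. Suppose that $d\le s\le d^{5/4}$ and
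\begin{equation}\label{eq:lowerscaling}
T\le\frac{c}{\log^9d}\cdot\frac ds\cdot\frac{d^{9/4}}{\Delta^{3/2}\kappa^2}.
\end{equation}
Then every one-pass algorithm with $s$ bits of memory satisfies
$$
\PP\left(\max_{i\in[d]}|\hat u^\top a_i|\ge\frac{C\log^{3/2}d}{\sqrt k}\right)\le\frac{2}{d^2}.
$$
\end{theorem}

Taking $\epsilon=1/15$ in Theorem \ref{theo:upper} and combining the two results gives the following.

\begin{corollary}[Optimal Scaling Condition]\label{coro}
Let Assumption \ref{assu:profile} hold, with $d^{-O(1)}\le\kappa\le d^{-8}$, and fix $B\ge\sqrt2$. Consider one-pass algorithms with $s$ bits of memory, where $d\log^2d\le s\le d\log^{O(1)}d$. The least sample size at which such an algorithm achieves $\max_i|\hat u^\top a_i|\ge1/2$ with probability $2/3$, on every instance of Assumption \ref{assu:data} with the given kurtoses, is
$$
\tilde\Theta\big(d^{9/4}\Delta^{-3/2}\kappa^{-2}\big).
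$$
\end{corollary}

Three remarks describe the scope of these statements.
\begin{enumerate}[label=(\roman*)]
\item For generic kurtoses, no algorithm with nearly linear memory has a guarantee $T=O(d^\alpha/\kappa^2)$ with $\alpha<9/4$. A guarantee with $\alpha=2$ requires $\tilde\Omega(d^{5/4})$ bits.
\item Like the bound of \citep{dudeja}, Theorem \ref{theo:lower} needs polynomially small $\kappa$. It does not exclude an algorithm that is faster only when $\kappa$ is of constant order. The restriction is used only in Lemma \ref{lemm:fisher}.
\item The two theorems match for nearly linear memory. We do not claim that the factor $d/s$ in \eqref{eq:lowerscaling} is sharp for larger $s$.
\end{enumerate}

\subsection{Fisher Information of the Memory States}\label{sec:fisher}

We condition on the seed, so that the algorithm is deterministic. Put
$$
\ell=\lceil8\log d\rceil,\qquad\delta=\frac{C_\delta\,\ell^{3/2}}{\sqrt k},\qquad N=\frac{T\kappa^2s}{d},
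$$
where $C_\delta\ge1$ is a large constant. By appending ignored observations, we may assume that $d^{11}$ divides $T$. For small $c$, condition \eqref{eq:lowerscaling} then gives $N\le\delta^{-6}$.

Cut the stream into blocks of $b=d^7$ observations. The multiples of $T/d^4$ are called \emph{checkpoints}. At a checkpoint $t$, the \emph{transcript} $\w$ lists the memory states at the ends of all blocks so far. Its probability $p(\w\mid A)$ is smooth in $A$. It is either always positive or always zero, and we discard transcripts of the second kind.

Let $\partial_{ij}$ denote the derivative at $\theta=0$ along $A\exp(\theta(e_je_i^\top-e_ie_j^\top))$. Given $A$, the score $\sigma_{ij}=\partial_{ij}\log p(\w\mid A)$ is a sum of martingale differences, one for each block. Let $J_{ij}=J_{ij}(\w,A)$ be the sum of their conditional variances.

\begin{lemma}\label{lemm:fisher}
At each checkpoint there are positive semidefinite operators $P$ on $(\RR^d)^{\otimes4}$ and $R$ on $(\RR^d)^{\otimes2}$, depending on $\w$ but not on $A$, such that:
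\begin{enumerate}[label=(\roman*)]
\item both have norm at most $1$ and trace at most $Cd$, and the range of $P$ consists of symmetric traceless tensors;
\item both vanish at time $0$ and change by at most $d^{-4}$ in norm between consecutive checkpoints;
\item for all $i\ne j$,
$$
J_{ij}\le1+CN\bigg\{\frac{(|i-j|+k)^2}{k^4}\big\|R^{1/2}(a_i\otimes a_j)\big\|^2+\big\|P^{1/2}(a_i^{\otimes3}\otimes a_j)\big\|^2+\big\|P^{1/2}(a_j^{\otimes3}\otimes a_i)\big\|^2\bigg\};
$$
\item for all $i\ne j$, the variable $\sigma_{ij}/\sqrt{1+J_{ij}}$ has $L^\ell$ norm at most $C\sqrt\ell$.
\end{enumerate}
\end{lemma}

The operators $R$ and $P$ correspond to the linear and cubic terms of \eqref{eq:update}. They record the directions in which the algorithm has measured the fourth cumulant. Since these directions are chosen adaptively, they may become aligned with $A$.

\subsection{Key Lemma in the Lower Bound Analysis}

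We measure this alignment by a single Lipschitz function.

\begin{lemma}\label{lemm:potential}
At each checkpoint there is a nonnegative $1$-Lipschitz function $f(x,y)$ of two unit vectors, determined by $\w$, such that:
\begin{enumerate}[label=(\roman*)]
\item its mean over a uniformly random orthonormal pair is at most $C/\sqrt d$;
\item $\|P^{1/2}(x^{\otimes3}\otimes y)\|\le Cf(x,y)^3$ and $\|R^{1/2}(x\otimes y)\|\le Cf(x,y)$;
\item it vanishes at time $0$ and changes by at most $Cd^{-2/3}$ between consecutive checkpoints.
\end{enumerate}
\end{lemma}

Define $\Theta_t=\max_{i\ne j}f(a_i,a_j)$ at checkpoint $t$. The key lemma shows that as long as $\Theta_t$ is small, no Lipschitz statistic of two columns can be large.

\begin{lemma}\label{lemm:key}
Fix a checkpoint $t$ and indices $i\ne j$. For each transcript, let $\phi=\phi_\w(a_i,a_j)$ be $1$-Lipschitz, with Haar mean at most $\delta/2$. If $C_\delta$ is large enough, then
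$$
\PP(\phi\ge2\delta,\ \Theta_t\le3\delta)\le e^{-\ell}.
$$
\end{lemma}

Applied to $\phi=f(a_i,a_j)$, the lemma says that $\Theta_t$ avoids the interval $[2\delta,3\delta]$. Since $\Theta_t$ starts at zero and moves in small steps, it stays below that interval.

\section{Additional Related Literature}\label{sec:related}

The kurtosis approach to ICA goes back to \citep{cardoso,comon,frieze}. Ge et al.\ \citep{ge} proved polynomial convergence for a stochastic gradient method with injected noise. Diffusion and mean-field descriptions of online ICA appear in \citep{basalyga,liwangliu,wanglu}, and recently for several competing components in \citep{genc}. Our proof of Theorem \ref{theo:upper} builds on the coordinate ratios and the random initial gap used by Li and Jordan \citep{lijordan}. The summation by parts in Lemma \ref{lemm:ratio} is a weighted form of their reversed Gronwall inequality.

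The FOBI matrix is a partial trace of the fourth cumulant tensor. Partial traces \citep{hsss} and the related device of smoothing the loss \citep{damian,ricci} reach exponent $2$ for a single hidden direction, where the partial trace has an isolated eigenvalue. With $d$ sources of comparable kurtosis there need not be such an eigenvalue. Theorem \ref{theo:lower} quantifies how much of the gain survives.

Memory lower bounds for learning have mostly followed two routes. The branching-program method of Raz \citep{raz} has recently been applied to non-Gaussian component analysis \citep{recent}. The other route goes through communication and information complexity \citep{shamir,dudeja,garg}, and our division of the stream into blocks belongs to it. Bounding the trace of the Fisher information of a short message is an idea of Barnes, Han and \"Ozg\"ur \citep{barnes}. The transport inequality that we use is due to Otto and Villani \citep{otto}. The new part of the argument is its use along nested subgroups, together with the cutoff in Lemma \ref{lemm:key}.

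\section{Summary}\label{sec:summary}

Differences in kurtosis make online ICA polynomially easier. One extra term in the update gives the scaling condition $T=\tilde\Omega(d^{9/4})$ for generic sources, and it preserves both the linear memory and the $\tilde O(\sqrt{d/T})$ error. For polynomially small kurtosis, the condition is optimal among all one-pass algorithms with nearly linear memory, at every value of the spread. It remains open to prove the lower bound for constant kurtosis, and to find the optimal exponent for larger memory, several passes or arbitrary kurtosis profiles.

\newpage\appendix
\section*{Appendix}

We derive the two theorems from the lemmas in \S\ref{app:main}. The lemmas are proved in \S\ref{app:upper} and \S\ref{app:lower}, and the standard inequalities that we use are stated in \S\ref{app:tools}.

\paragraph{Notations}
The letters $c,C$ denote positive constants that depend only on $B$ and $M$ and may change from line to line. Within the proofs they do not depend on $C^*$ or $C_\delta$, which are chosen last. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the norm of an operator, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The map $\Sym$ symmetrizes a tensor. A symmetric tensor is \emph{traceless} if contracting two of its indices gives zero.

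\section{Deferred Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{theo:upper}}

In each phase we apply Lemma \ref{lemm:ratio} and check that its conclusion at a time $t\le n\wedge\cT$ implies \eqref{eq:conditions} at that time. This shows that $\cT>n$. Put
$$
\gamma=\frac\epsilon L,\qquad\vartheta=\xi_0^2kn=\frac{k^3}{\kappa^2n}\le\frac{3\gamma^{15}}{C^*},\qquad h_j=\frac{n\xi_0}{\sqrt d}(\kappa_1-\kappa_j).
$$
Since $\kappa\le C$, condition \eqref{eq:scaling} gives $n\ge L^{15}k^3$ for large $C^*$. Since $\Delta=d^{3/2}/k^2$, the assumptions give $(j-1-k)_+/(Mk)\le h_j\le k$. Summing a geometric series, we obtain for $0\le t\le n$
\begin{equation}\label{eq:F}
\sum_{j=1}^de^{-2th_j/n}\le\min\left\{d,\ k+2+\frac{Mkn}{2t}\right\}\le CF(t),\qquad F(t)\equiv\frac{kn}{t+kn/d}.
\end{equation}
Moreover,
\begin{equation}\label{eq:conv}
\sum_{t<n}F(t)\le CknL,\qquad\sum_{r<t}F(r)F(t-1-r)\le CknL\,F(t).
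\end{equation}
The second bound follows from the first, because one of $r$ and $t-1-r$ is at least $(t-1)/2$.

\paragraph{(1) Initialization.}
Write $v^{(0)}=g/\|g\|$ with $g\sim N(0,I)$. Let $y_j=g_j(1-h_j/n)^n$, and let $\cI$ maximize $\sqrt{\kappa_j}|y_j|$. We have $\PP(\max_jg_j^2>L)\le2de^{-L/2}\le\epsilon/2$ and $\PP(|g_1|<\epsilon)\le\epsilon$. Together with Lemma \ref{lemm:gap}, this shows that with probability at least $1-4\epsilon$,
\begin{equation}\label{eq:init}
|g_1|\ge\epsilon,\qquad\max_jg_j^2\le L,\qquad\sqrt{\kappa_j}|y_j|\le(1-\gamma)\sqrt{\kappa_\cI}|y_\cI|\quad(j\ne\cI).
\end{equation}
We work on this event. As $h_1=0$ and $\kappa_1\ge\kappa_\cI$, we have $|y_\cI|\ge|g_1|$. Hence $e^{-h_\cI}\ge\epsilon/\sqrt L$, and so $h_\cI\le L$.

\paragraph{(2) Phase I.}
Take $*=1$, so that $\beta_j^{(t)}=h_j/n$ at all times. Let $\rho_j=h_j/n$, $K=2\sqrt L/\epsilon$ and $V_t=C_1K^2F(t)$. By \eqref{eq:F}, we can choose $C_1$ so that
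$$
\sum_{j=1}^d(g_j/g_1)^2(1-h_j/n)^{2t}\le V_t/4.
$$
By \eqref{eq:conv}, $\xi_0^2L^4\sum_{t<n}V_t\le CK^2L^5\vartheta$, so Lemma \ref{lemm:ratio} applies. For large $C^*$, the bounds \eqref{eq:F} and \eqref{eq:conv} give
$$
\max_jE_j(t)^2\le CK^4L^7\vartheta\le(\gamma/20)^2,\qquad\sum_jE_j(t)^2\le CK^2L^7\vartheta\,V_t\le V_t/4.
$$
Therefore $|U_j^{(t)}|\le K$ and $(v_1^{(t)})^{-2}=1+\sum_{j\ne1}(U_j^{(t)})^2\le V_t$, as required.

At the end of the phase, $|v_j/v_1-y_j/g_1|\le\gamma/20$ for every $j$. We combine this with \eqref{eq:init}, with $|y_\cI/g_1|\ge1$ and with $F(n)\le k$. For a suitable constant $C_2$,
\begin{equation}\label{eq:handoff}
\sqrt{\frac{\kappa_j}{\kappa_\cI}}\left|\frac{v_j}{v_\cI}\right|\le\frac{1-\gamma+\sqrt2\gamma/20}{1-\gamma/20}\le1-\frac\gamma2\quad(j\ne\cI),\qquad v_\cI^{-2}\le\frac V4,\quad V\equiv\frac{C_2kL}{\epsilon^2}.
\end{equation}

\paragraph{(3) Phase II.}
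Set $C_0=32C_2$, so that $\eta=32LV/(\kappa\gamma n)$. Take
$$
*=\cI,\qquad K=2,\qquad V_t=4+Ve^{-Lt/n}\le2V,\qquad\rho_j=(3L+h_j)/n.
$$
Then $(\eta+\xi_0)^2L^4\sum_{t<n}V_t\le CL^{11}\epsilon^{-8}\vartheta$, so the lemma applies. For $r<t$ we have
$$
V_r(1-\rho_j)^{2(t-1-r)}\le2V_t\,e^{-2(t-1-r)h_j/n}.
$$
Using \eqref{eq:F} and \eqref{eq:conv} again, we find for large $C^*$
$$
\max_jE_j(t)^2\le CL^{13}\epsilon^{-8}\vartheta\le(\gamma/20)^2,\qquad\sum_jE_j(t)^2\le CL^{13}\epsilon^{-6}\vartheta\,V_t\le V_t/100.
$$
By \eqref{eq:handoff}, it follows that for $t\le n\wedge\cT$ and $j\ne\cI$,
\begin{equation}\label{eq:phase2}
\sqrt{\kappa_j/\kappa_\cI}\,|U_j^{(t)}|\le1-\frac\gamma4,\qquad\sum_{j\ne\cI}\big(U_j^{(t)}\big)^2\le\frac V2e^{-Lt/n}+\frac{V_t}{50}\le V_t-1.
\end{equation}
These give the first two conditions in \eqref{eq:conditions}. For the third, \eqref{eq:beta} yields
$$
\beta_j^{(t)}=\eta\kappa_\cI\big(v_\cI^{(t)}\big)^2\left(1-\frac{\kappa_j}{\kappa_\cI}\big(U_j^{(t)}\big)^2\right)+\frac{h_j-h_\cI}{n}\ge\frac{\eta\kappa\gamma}{8V}+\frac{h_j-L}{n}=\rho_j.
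$$
Finally, $Ve^{-L}\le1/10$ for large $C^*$. So \eqref{eq:phase2} shows that $\sum_{j\ne\cI}U_j^2\le1/4$ at the end of the phase.

\paragraph{(4) Phase III.}
Take $*=\cI$, $K=1$, $V_t=2$ and $\rho_j=L/n$. The lemma applies because $\eta^2L^4n\le CL^6\vartheta$. It gives
$$
\sum_jE_j(t)^2\le\frac{CL^7d}{\kappa^2n}\le\frac1{100}.
$$
Hence $\sum_{j\ne\cI}(U_j^{(t)})^2\le0.36$ and $\beta_j^{(t)}\ge\eta\kappa(1-0.72)/1.36\ge L/n$, which verifies \eqref{eq:conditions}. At the last step,
$$
\left|\tan\angle\big(u^{(T)},a_\cI\big)\right|=\bigg(\sum_{j\ne\cI}U_j^2\bigg)^{1/2}\le e^{-L}+\frac{CL^{7/2}}{\kappa}\sqrt{\frac dn}.
$$
The first term is absorbed by the second. The three applications of Lemma \ref{lemm:ratio} fail with total probability at most $\epsilon$. The proof of that lemma allows for rounding, so the theorem follows. \qed

\subsection{Proof of Theorem \ref{theo:lower}}

By Lemma \ref{lemm:potential}(iii), $\Theta_0=0$, and for large $d$ the value of $\Theta_t$ changes by at most $\delta$ between checkpoints. If it ever reaches $2\delta$, then at the first such checkpoint $\Theta_t\le3\delta$ and $f(a_i,a_j)\ge2\delta$ for some $i\ne j$. By Lemma \ref{lemm:potential}(i), Lemma \ref{lemm:key} applies to $\phi=f(a_i,a_j)$. A union bound over checkpoints and pairs gives
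$$
\PP(\Theta_T\ge2\delta)\le d^6e^{-\ell}\le d^{-2}.
$$
Now apply Lemma \ref{lemm:key} at time $T$ to $\phi=|\hat u^\top a_i|$, whose Haar mean is at most $d^{-1/2}$. We obtain
$$
\PP\Big(\max_i|\hat u^\top a_i|\ge2\delta\Big)\le d^{-2}+de^{-\ell}\le2d^{-2}.
$$
This holds for every value of the seed, which completes the proof. \qed

\section{Secondary Lemmas in the Upper Bound Analysis}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lemm:ratio}]
Consider the step from time $r<\cT$ to time $r+1$, and drop the time index. The new iterate is proportional to $v+\zeta Z$, where
$$
\zeta=\varsigma\left\{\eta(v^\top Z)^3+\xi d^{-1/2}(\|Z\|^2-d)\,v^\top Z\right\}.
$$
Independence gives
$$
\EE[(v^\top Z)^3Z_j]=\varsigma\kappa_jv_j^3+3v_j,\qquad\EE[(\|Z\|^2-d)(v^\top Z)Z_j]=(\varsigma\kappa_j+2)v_j.
$$
Thus $D_j\equiv\zeta(Z_j-U_jZ_*)/v_*$ has conditional mean $-\beta_jU_j$. The new ratio equals $U_j+D_j/(1+\zeta Z_*/v_*)$. We can therefore write
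\begin{equation}\label{eq:recursion}
U_j^{(r+1)}=\big(1-\beta_j^{(r)}\big)U_j^{(r)}+e_r+Q_r,
\end{equation}
where $e_r=D_j+\beta_jU_j$ is a martingale difference and $Q_r=D_j\{(1+\zeta Z_*/v_*)^{-1}-1\}$. Set $e_r=0$ for $r\ge\cT$.

Let $\bar\eta=\eta+\xi$. The variables $v^\top Z$ and $Z_j$ are sub-Gaussian. By Bernstein's inequality, $d^{-1/2}(\|Z\|^2-d)$ has $L^q$ norm at most $Cq$. H\"older's inequality then gives $\|\zeta Z_j\|_q\le C\bar\eta q^2$ for $q\ge2$, and so $\|e_r\|_q\le CK\bar\eta q^2\sqrt{V_r}$.

Put $\omega_r=(1-\rho_j)^{t-1-r}$. Apply Markov's inequality with $q=L$, together with \eqref{eq:burkholder} and a union bound. With probability at least $1-2dn^2e^{-L}\ge1-\epsilon/3$, we have $|\zeta Z_j|\le C\bar\eta L^2$ at all steps and for all $j$, and also
\begin{equation}\label{eq:partial}
\bigg|\sum_{r_0\le r<t}\omega_re_r\bigg|\le CK\bar\eta L^3\bigg(\sum_{r<t}V_r\omega_r^2\bigg)^{1/2}\qquad\text{for all }j\ne*\text{ and }r_0<t\le n.
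\end{equation}
On this event the smallness hypothesis gives $|\zeta Z_*/v_*|\le1/2$ and $\beta_j^{(r)}\le1$ for $r<\cT$. Hence $|Q_r|\le CK\bar\eta^2L^4V_r$. Rounding the iterate to $CL$ bits per coordinate, and renormalizing it before use, changes the ratio by less than this bound, since $\bar\eta\ge c/n$ in all three phases. We may therefore include rounding in $Q_r$.

Now let $t\le n\wedge\cT$. Unrolling \eqref{eq:recursion}, the quantity to be bounded is
$$
\bigg|\sum_{r<t}\theta_r\omega_r(e_r+Q_r)\bigg|,\qquad\theta_r=\prod_{r<r'<t}\frac{1-\beta_j^{(r')}}{1-\rho_j}.
$$
The weights $\theta_r$ lie in $[0,1]$ and are nondecreasing in $r$. Summation by parts bounds the contribution of the $e_r$ by the right side of \eqref{eq:partial}. By Cauchy--Schwarz, the contribution of the $Q_r$ is at most
$$
CK\bar\eta^2L^4\bigg(\sum_{r<t}V_r\bigg)^{1/2}\bigg(\sum_{r<t}V_r\omega_r^2\bigg)^{1/2}\le CK\bar\eta L^2\bigg(\sum_{r<t}V_r\omega_r^2\bigg)^{1/2}.
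$$
Adding the two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:gap}]
Since $(1-\gamma)^{-2}\le1+4\gamma$, the density of $(1-\gamma)g_i$ at $x$ is at least $e^{-2\gamma x^2}\varphi(x)$. Hence the event for index $i$ has probability at least
$$
e^{-2\gamma L}\,\PP\Big(\lambda_i|g_i|>\max_{j\ne i}\lambda_j|g_j|,\ g_i^2\le L\Big).
$$
The events for different indices are disjoint, and ties have probability zero. Summing over $i$ gives the claim.
\end{proof}

\section{Secondary Lemmas in the Lower Bound Analysis}\label{app:lower}

Throughout this section $d$ is large, and we use the bounds $T\kappa^2\le N\le\delta^{-6}\le k^3/\ell\le d^3$.

\subsection{Proof of Lemma \ref{lemm:fisher}}

\paragraph{(1) One block.}
Fix a block and its starting state. The final state $m$ is a function of the observations $x_1,\dots,x_b$. Let $\EE_0$ denote expectation when these are standard Gaussian. Let $\mathbf H(x)$ be the normalized fourth Hermite tensor, so that $\langle a^{\otimes4},\mathbf H(x)\rangle=H_4(a^\top x)/\sqrt{24}$ for unit vectors $a$. Under $\EE_0$ it is centered, with identity covariance on the symmetric tensors. Define
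$$
S=b^{-1/2}\sum_{r\le b}\mathbf H(x_r),\qquad\theta_m=\EE_0[S\mid m],\qquad\Gamma=\EE_0[\theta_m\theta_m^\top].
$$
The operator $\Gamma$ does not depend on $A$, and $\|\Gamma\|\le1$.

For a unit tensor $Y$, Gaussian hypercontractivity gives $\|\langle Y,\mathbf H\rangle\|_s\le s^2$. Since $b\ge s^5$ and $b^{1/s}\le C$, inequality \eqref{eq:rosenthal} yields $\|\langle Y,S\rangle\|_s\le C(\sqrt s+s^3b^{1/s-1/2})\le C\sqrt s$. Let $Y_m$ be a unit tensor in the direction of $\theta_m$. There are at most $2^s$ of these, so
\begin{equation}\label{eq:trace}
\tr\Gamma\le\EE_0\langle Y_m,S\rangle^2\le\bigg(\sum_{m'}\EE_0|\langle Y_{m'},S\rangle|^s\bigg)^{2/s}\le Cs.
\end{equation}

The likelihood ratio of the block with respect to the Gaussian law is
$$
\Lambda_A=\prod_{r\le b}\prod_{i\le d}\left(1+\frac{\kappa_i}{24}H_4(a_i^\top x_r)\right).
$$
As $H_4\ge-6$ and $bd\kappa\le1$, we have $\Lambda_A\ge1/2$. Expand the product. With $\cK=\sum_i\kappa_ia_i^{\otimes4}$, the terms with one factor $H_4$ sum to $\sqrt{b/24}\,\langle\cK,S\rangle$. The terms with $l$ such factors sum to a polynomial of degree $4l$, whose squared $L^2$ norm is at most $(bd\kappa^2)^l$ by orthogonality.

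The derivative $\partial_{ij}$ corresponds to rotating all observations in one plane. This rotation preserves the Gaussian $L^2$ norm, and on polynomials of degree $4l$ its frequencies are at most $4l$. Therefore
$$
\Big\|\partial_{ij}\Lambda_A-\sqrt{b/24}\,\langle\partial_{ij}\cK,S\rangle\Big\|_2\le\sum_{l\ge2}4l\,(bd\kappa^2)^{l/2}\le Cbd\kappa^2.
$$
The conditional variance of the score increment for this block is consequently
\begin{equation}\label{eq:block}
\EE_0\frac{\EE_0[\partial_{ij}\Lambda_A\mid m]^2}{\EE_0[\Lambda_A\mid m]}\le Cb\,\|\Gamma^{1/2}\partial_{ij}\cK\|^2+C(bd\kappa^2)^2.
\end{equation}

\paragraph{(2) Summing over blocks.}
Let $\Sigma=\frac{bd}{Ts}\sum\Gamma$, where the sum runs over the blocks before the checkpoint, with the starting states given by $\w$. Then $\|\Sigma\|\le1$, and $\tr\Sigma\le Cd$ by \eqref{eq:trace}. Between checkpoints, $\Sigma$ changes by at most $d^{-4}$ in norm. The remainders in \eqref{eq:block} sum to at most $CT\kappa^2\cdot bd^2\kappa^2\le Cd^{-4}$. Thus
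\begin{equation}\label{eq:J}
J_{ij}\le1+CN\kappa^{-2}\|\Sigma^{1/2}\partial_{ij}\cK\|^2.
\end{equation}

Let $\cQ$ be the orthogonal projection onto symmetric traceless tensors. Let $\cE(Y)=\frac6{d+4}\Sym(I\otimes Y)$, an operator of norm at most $6/\sqrt d$. If $Y$ is a symmetric traceless matrix, then contracting two indices of $\cE(Y)$ returns $Y$. The same contraction of $\partial_{ij}\cK$ gives $(\kappa_i-\kappa_j)(a_ia_j^\top+a_ja_i^\top)$. Since $\cQ\cE=0$, it follows that
$$
\partial_{ij}\cK=4\,\cQ\big(\kappa_ia_i^{\otimes3}\otimes a_j-\kappa_ja_j^{\otimes3}\otimes a_i\big)+2(\kappa_i-\kappa_j)\,\cE(a_i\otimes a_j).
$$
Set $P=\cQ\Sigma\cQ$ and $R=\frac d{36}\cE^*\Sigma\cE$. Claims (i) and (ii) follow from the properties of $\Sigma$. By Assumption \ref{assu:profile}(b) and $\Delta^2=d^3/k^4$,
$$
\frac{(\kappa_i-\kappa_j)^2}{\kappa^2d}\le\frac{M^2(|i-j|+k)^2}{k^4}.
$$
Substituting into \eqref{eq:J} proves (iii).

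\paragraph{(3) Moments of the score.}
Fix $A$. Each increment of $\sigma_{ij}$ is a conditional expectation of $\partial_{ij}\log\Lambda_A$ under the true law. The latter is a sum of $b$ terms, each bounded by $C\kappa(1+Z_i^4+Z_j^4)$. So each increment has $L^\ell$ norm at most $Cb\kappa\ell^2$. Since $T\le d^3\kappa^{-2}$, the largest increment has $L^\ell$ norm at most $CT^{1/\ell}b\kappa\ell^2\le C\ell^2/d$.

Stop the martingale just before its accumulated conditional variance would exceed $2^r$. This is a predictable rule, and by \eqref{eq:rosenthal} the stopped value has $L^\ell$ norm at most $C\sqrt{\ell2^r}$. It equals $\sigma_{ij}$ on the event $2^{r-1}\le1+J_{ij}<2^r$. By (i) and (iii), $1+J_{ij}\le e^\ell$, so only $1\le r\le2\ell$ can occur. Summing the $\ell$th moments over these values of $r$ proves (iv). \qed

\subsection{Proof of Lemma \ref{lemm:potential}}

For $\alpha=(\alpha_1,\alpha_2)\in\{0,1,2,3\}\times\{0,1\}$, put $|\alpha|=\alpha_1+\alpha_2$. Let $\psi_\alpha(x,y)\le1$ be the norm of the linear map
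$$
Y\mapsto P^{1/2}\big(x^{\otimes\alpha_1}\otimes y^{\otimes\alpha_2}\otimes Y\big),\qquad Y\in(\RR^d)^{\otimes(4-|\alpha|)}.
$$
Define
\begin{align*}
\Psi(x,y)&=\|R^{1/2}(x\otimes y)\|+\sum_{|\alpha|\ge2}\psi_\alpha(x,y)^{1/(|\alpha|-1)},\\
f(x,y)&=\min_{x',y'}\big\{\|(x,y)-(x',y')\|+\Psi(x',y')\big\},
\end{align*}
where the minimum is over pairs of unit vectors. Then $f$ is $1$-Lipschitz and $0\le f\le\Psi$.

(i) Let $(x,y)$ be a uniformly random orthonormal pair, and let $Y$ be a symmetric traceless tensor of order $r\le4$. For every angle $\theta$, the vector $x_\theta=x\cos\theta+y\sin\theta$ is uniform on the sphere. Hence
$$
\EE\langle Y,x_\theta^{\otimes r}\rangle^2=\frac{r!\,\|Y\|^2}{d(d+2)\cdots(d+2r-2)}.
$$
When $|\alpha|=r$, the number $\langle Y,x^{\otimes\alpha_1}\otimes y^{\otimes\alpha_2}\rangle$ is a fixed linear combination of the values $\langle Y,x_\theta^{\otimes r}\rangle$ at $r+1$ angles. Its second moment is therefore at most $C\|Y\|^2d^{-r}$.

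The slices of the eigentensors of $P$ with nonzero eigenvalue are symmetric and traceless. Bounding the operator norm by the Frobenius norm, we get $\EE\psi_\alpha^2\le Cd^{-|\alpha|}\tr P\le Cd^{1-|\alpha|}$. For any matrix $Y$ we have $\EE(x^\top Yy)^2\le\|Y\|_F^2/(d(d-1))$, so $\EE\|R^{1/2}(x\otimes y)\|^2\le C/d$. Jensen's inequality now gives $\EE\Psi\le C/\sqrt d$.

(ii) Let $(x',y')$ attain the minimum, and write $f=f(x,y)$. Substitute $x=x'+(x-x')$ and $y=y'+(y-y')$ in $x^{\otimes3}\otimes y$, and expand. The order of the factors is immaterial under $P^{1/2}$. A term with $r\ge2$ factors equal to $x'$ or $y'$ contributes at most $f^{r-1}f^{4-r}=f^3$. Any other term contains at least three differences and contributes at most $2f^3$. In the same way, $\|R^{1/2}(x\otimes y)\|\le3f$.

(iii) By Lemma \ref{lemm:fisher}(ii), each of the norms in $\Psi$ vanishes at time $0$ and changes by at most $d^{-2}$ between checkpoints. The exponents lie in $[1/3,1]$, so $\Psi$ and $f$ change by at most $Cd^{-2/3}$. \qed

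\subsection{Proof of Lemma \ref{lemm:key}}

Suppose that the probability exceeds $e^{-\ell}$. We construct a law $\mu$ of $(\w,A)$ under which $\phi\ge\delta$ always holds, and then show that $\EE_\mu\phi<\delta$. We write $\Theta=\Theta_t$.

\paragraph{(1) A cutoff.}
Let $\nu=(\ell/\delta)\max\{2\delta-\phi,\ \Theta-3\delta\}$ and $\cB_r=\{\nu\le r\}$. These events increase with $r$, and $\PP(\cB_0)>e^{-\ell}$. Hence there is an integer $0\le r<\ell$ with $\PP(\cB_{r+1})\le e\,\PP(\cB_r)$. Put
$$
\chi=\min\{1,(r+1-\nu)_+\},\qquad g_\w(A)=\chi\sqrt{\frac{p(\w\mid A)}{\EE\chi^2}},\qquad\mu(\w,dA)=g_\w(A)^2\,dA.
$$
Then $\mu\le e^\ell\,\PP$, and on the support of $\mu$ we have $\phi\ge\delta$ and $\Theta\le4\delta$.

For a set $\cP$ of unordered pairs of indices, define the energy
$$
\cD(\cP)=\sum_\w\int\sum_{\{p,q\}\in\cP}(\partial_{pq}g_\w)^2\,dA.
$$
Both $\phi$ and $\Theta$ are $1$-Lipschitz in the Frobenius norm. Hence, almost everywhere, $\sum_{p<q}(\partial_{pq}\chi)^2\le2(\ell/\delta)^2\mathbf 1_{\cB_{r+1}}\le2k\,\mathbf 1_{\cB_{r+1}}$. By the choice of $r$,
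$$
\cD(\cP)\le Ck+\sum_{\{p,q\}\in\cP}\EE_\mu\sigma_{pq}^2.
$$
Let $\zeta=\sigma_{pq}^2/(1+J_{pq})$. Lemma \ref{lemm:fisher}(iv) and Markov's inequality give $\EE[\zeta\mathbf 1_{\zeta>C\ell}]\le e^{-2\ell}$ for a suitable $C$. Since $\mu\le e^\ell\,\PP$ and $1+J_{pq}\le e^\ell$, we conclude that $\EE_\mu\sigma_{pq}^2\le C\ell\,\EE_\mu(1+J_{pq})$.

On the support of $\mu$, Lemma \ref{lemm:potential}(ii) shows that the terms involving $P$ in Lemma \ref{lemm:fisher}(iii) contribute at most $CN\delta^6\le C$. Therefore
\begin{equation}\label{eq:energy}
\cD(\cP)\le Ck+C\ell\sum_{\{p,q\}\in\cP}\left(1+\frac{N(|p-q|+k)^2}{k^4}\,\EE_\mu\big\|R^{1/2}(a_p\otimes a_q)\big\|^2\right).
\end{equation}

\paragraph{(2) The energy within an interval.}
For $W\subseteq[d]$, let $A_W$ consist of the columns indexed by $W$, and set
$$
\tau(W)=\sum_{p,q\in W}\big\|R^{1/2}(a_p\otimes a_q)\big\|^2=\big\|R^{1/2}(A_W\otimes A_W)\big\|_F^2\le\tr R\le Cd.
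$$
By \eqref{eq:energy}, the energy of the set of all pairs is at most $C\ell d^3/k$. Apply Lemma \ref{lemm:transport} on $\SO(d)$ to the law of $A$ given $\w$ under $\mu$. This couples $A$ with a Haar matrix $A'$, independent of $\w$, so that the difference $D=A-A'$ satisfies $\EE\|D\|_F^2\le C\ell d/k$.

We have $\|D\|\le2$ and
$$
A_W\otimes A_W=A'_W\otimes A_W+D_W\otimes A'_W+D_W\otimes D_W.
$$
As $\|R\|\le1$, this gives
$$
\sqrt{\tau(W)}\le\|R^{1/2}(A'_W\otimes I)\|_F+2\|R^{1/2}(I\otimes A'_W)\|_F+\|D\|_F^2.
$$
The first two norms each have second moment $(|W|/d)\,\EE\tr R\le C|W|$. For the last term we also use $\tau(W)\le Cd$, together with $\min\{d,\|D\|_F^4\}\le\sqrt d\,\|D\|_F^2$. Since $k\ge d^{3/4}$, we obtain
$$
\EE_\mu\tau(W)\le C|W|+C\ell\,d^{3/2}/k\le C\ell\,|W|\qquad\text{whenever }|W|\ge k/2.
$$
Insert this into \eqref{eq:energy} and use $N\ell\le k^3$. For every interval $W$ with $|W|\ge k/2$,
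\begin{equation}\label{eq:window}
\cD(\text{pairs in }W)\le C\ell\,|W|^3/k.
\end{equation}

\paragraph{(3) Averaging over nested groups.}
Split $[d]$ repeatedly into nearly equal halves. The intervals at level $l$ have $m_l+O(1)$ elements, where $m_l=2^{-l}d$. Stop at the level $l^*\le\ell$ for which $k\le m_{l^*}<2k$. Let $G_l$ be the product of the groups $\SO(W)$ over the one or two intervals $W$ at level $l$ that meet $\{i,j\}$. Then $G_{l^*}\subseteq\dots\subseteq G_0=\SO(d)$. For each fixed $\w$, define
$$
\phi_l(A)=\int_{G_l}\phi(AO)\,dO.
$$
The function $\phi_0$ is the Haar mean of $\phi$, so $\phi_0\le\delta/2$.

If $O$ is uniform on $G_l$ and $W$ is the interval containing $i$, then $\EE\|YOe_i\|^2=\|Y_W\|_F^2/|W|$ for every matrix $Y$. The same holds for $j$. Since $\phi$ depends only on these two columns, $\phi_l$ is $C/\sqrt{m_l}$-Lipschitz in the Frobenius norm.

The function $\phi_l$ is the average of $\phi_{l+1}$ over each coset $AG_l$. Apply Lemma \ref{lemm:transport} on each coset, and then apply Cauchy--Schwarz over cosets and transcripts. By \eqref{eq:window},
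\begin{equation}\label{eq:level}
\EE_\mu(\phi_{l+1}-\phi_l)\le\frac C{\sqrt{m_l}}\cdot\frac1{m_l}\cdot\sqrt{\frac{\ell\,m_l^3}{k}}=C\sqrt{\frac\ell k}.
\end{equation}

\paragraph{(4) The last level.}
It remains to compare $\phi$ with $\phi_{l^*}$. Let $\cP$ be the set of pairs that contain $i$ or $j$ and lie within one interval of level $l^*$. There are at most $Ck$ of them, and they satisfy $|p-q|\le Ck$. On the support of $\mu$, Lemma \ref{lemm:potential}(ii) gives $\|R^{1/2}(a_p\otimes a_q)\|\le C\delta$. Since $N\delta^2/k^2\le1$, the bound \eqref{eq:energy} yields $\cD(\cP)\le C\ell k$.

Let $G'$ be the subgroup of $G_{l^*}$ that fixes $e_i$ and $e_j$. Replace $g_\w(A)^2$ by its average over $AG'$. This does not change $\EE_\mu(\phi-\phi_{l^*})$, because both functions are invariant under $G'$. After the replacement, the derivatives along $G'$ vanish. The remaining generators of $G_{l^*}$ are those indexed by $\cP$. Their span is invariant under conjugation by $G'$, so by Cauchy--Schwarz the replacement does not increase $\cD(\cP)$. Lemma \ref{lemm:transport} on the cosets of $G_{l^*}$ now gives
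$$
\EE_\mu(\phi-\phi_{l^*})\le\frac Ck\sqrt{\ell k}=C\sqrt{\frac\ell k}.
$$
Adding this to the bounds \eqref{eq:level}, we find $\EE_\mu\phi\le\delta/2+C\ell^{3/2}/\sqrt k$. The constant $C$ does not depend on $C_\delta$. For large $C_\delta$ the right side is less than $\delta$, which contradicts $\phi\ge\delta$. \qed

\section{Martingale and Transport Inequalities}\label{app:tools}

Let $(e_r)$ be real martingale differences, let $J$ be the sum of their conditional variances, and let $q\ge2$. The inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:burkholder}
\Big\|\sum_re_r\Big\|_q\le q\Big(\sum_r\|e_r\|_q^2\Big)^{1/2}.
\end{equation}
The Rosenthal--Burkholder inequality, in the form of \citep[Theorem 4.1]{pinelis}, states that
\begin{equation}\label{eq:rosenthal}
\Big\|\sum_re_r\Big\|_q\le C\sqrt q\,\big\|J^{1/2}\big\|_q+Cq\,\Big\|\max_r|e_r|\Big\|_q.
\end{equation}

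\begin{lemma}\label{lemm:transport}
Let $G$ be a product of groups $\SO(W)$ over disjoint sets $W$ with $|W|\ge m\ge3$. Let $g$ be a Lipschitz function on $G$ with $\int g^2\,dO=1$, where $dO$ is normalized Haar measure. Then there is a coupling of $O\sim g^2\,dO$ and $O'\sim dO$ such that
$$
\EE\|O-O'\|_F^2\le\frac C{m^2}\int\sum_W\sum_{\{p,q\}\subseteq W}(\partial_{pq}g)^2\,dO.
$$
\end{lemma}

\begin{proof}
Give $G$ the bi-invariant metric in which the generators $e_qe_p^\top-e_pe_q^\top$ are orthonormal. Its Ricci curvature is at least $cm$. The Bakry--\'Emery criterion \citep{bgl} gives $\int g^2\log g^2\le(C/m)\int\|\nabla g\|^2$. By the Otto--Villani theorem \citep{otto}, the squared quadratic Wasserstein distance from $g^2\,dO$ to $dO$ is then at most $(C/m)\int g^2\log g^2$. The Frobenius distance is at most $\sqrt2$ times the geodesic distance, and the claim follows.
\end{proof}

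\end{document}
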